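\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
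\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}

\title{Embedding and factorization of para-Hermitian rational matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $R(z)$ and $S(z)$ be para-Hermitian rational matrices with real or complex coefficients, of any size, rank and inertia. We determine when the equation $X^*(1/z)R(z)X(z)=S(z)$ has a Laurent polynomial solution $X(z)$, and when it has one with a Laurent polynomial left inverse. In both cases the answer is a finite list of inequalities between the invariant orders of $R(z)$ and $S(z)$ at nonzero finite points and their signs on the unit circle. The first criterion extends the existence part of the matrix Fej\'er--Riesz and $J$-spectral factorization theorems from a constant middle factor to an arbitrary one. The second is the para-Hermitian counterpart of the S\'a--Thompson interlacing theorem. It follows, in particular, that every rational spectral density is diagonalized exactly by a congruence that is unimodular over the Laurent polynomials. The criteria can be read from strongly minimal $*$-palindromic linearizations, although the degree of $X(z)$ admits no bound in terms of the sizes and degrees of the data.
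\end{abstract}

\section{Introduction}

When a stationary process with spectral density $R(z)$ passes through a linear filter, the output has a spectral density of the form $X^*(1/z)R(z)X(z)$. The same transformation acts on the indefinite self-conjugate matrices that appear in robust control and in the construction of framelets. A basic question about such matrices is therefore which of them can be reached from a given $R(z)$. Spectral factorization is the instance in which $R(z)$ is constant. In this paper we answer the question for every para-Hermitian rational $R(z)$, when the filter has finite impulse response.

Throughout, $\F$ is $\R$ or $\C$, $\Lambda:=\F[z,z^{-1}]$ is the ring of Laurent polynomials, $S^1$ is the unit circle, and $\C^\times:=\C\setminus\{0\}$. We abbreviate $M^\sim(z):=M^*(1/z)=[M(1/\overline z)]^*$, so that $R$ is para-Hermitian when $R^\sim=R$.

\begin{definition}\label{def:relations}
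Let $R\in\F(z)^{m\times m}$ and $S\in\F(z)^{n\times n}$ be para-Hermitian. We say that $R$ \emph{represents} $S$ if the equation
\begin{equation}\label{eq:main}
X^\sim R\,X=S
\end{equation}
has a solution $X\in\Lambda^{m\times n}$. We say that $S$ \emph{embeds} in $R$ if some solution has a left inverse over $\Lambda$, and that $R$ and $S$ are \emph{congruent} if some solution is unimodular, i.e., invertible over $\Lambda$. The same words are used over other rings with involution, which are then named.
\end{definition}

A left invertible matrix over $\Lambda$ can be completed to a unimodular one. Hence $S$ embeds in $R$ exactly when $S$ is a principal submatrix of a matrix congruent to $R$.

Dopico, Noferini, Quintana and Van Dooren \cite{DNQV} proved that $R$ is para-Hermitian if and only if $(1+z)R$ has a strongly minimal $*$-palindromic linearization. Such a pencil carries the zeros and poles of $R$ and, because it is structured, also the signs attached to those on $S^1$. One may ask how much these local data say about $R$. We show that they decide all three relations in Definition \ref{def:relations}.

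To describe the result, let $\rho_R(\la,k)$ be the number of invariant orders of $R$ at $\la$ that are at most $k$. For $\la\in S^1$ and $\sigma,\tau\in\{\pm1\}$, let $\nu_R^{\sigma,\tau}(\la,k)$ be the number of eigenvalues of $R(\la e^{it})$ that have order at most $k$ in $t$ and have sign $\sigma$ for small $t$ of sign $\tau$. We prove in Theorem \ref{thm:embedding} that, with $q:=m-n\geq0$, the matrix $S$ embeds in $R$ if and only if
\begin{align}
0&\leq\rho_R(\la,k)-\rho_S(\la,k)\leq 2q &&\text{for all }\la\in\C^\times\setminus S^1,\ k\in\Z, \label{eq:off}\\
0&\leq\nu_R^{\sigma,\tau}(\la,k)-\nu_S^{\sigma,\tau}(\la,k)\leq q &&\text{for all }\la\in S^1,\ k\in\Z,\ \sigma,\tau\in\{\pm1\}. \label{eq:on}
\end{align}
Theorem \ref{thm:factorization} states that $R$ represents $S$ if and only if the lower bounds in \eqref{eq:off} and \eqref{eq:on} hold. The lower bound in \eqref{eq:on} amounts to solving \eqref{eq:main} separately at all but finitely many points of $S^1$, with a bounded solution that need not be continuous. Neither theorem assumes regularity, definiteness or indefiniteness, and both allow zeros and poles on $S^1$.

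Several special cases and analogues are known. For $R=I$, the solvability of \eqref{eq:main} is the matrix Fej\'er--Riesz theorem \cite{Youla}. Constant indefinite middle factors are treated in \cite{GLR,RR} for polynomial matrices and in \cite{DH} for Laurent polynomial matrices. Without structure, the embedding problem was solved by S\'a \cite{Sa} and Thompson \cite{Thompson}, and \eqref{eq:off} is their condition. For constant Hermitian matrices under unitary congruence it was solved by Fan and Pall \cite{FP}. The Smith form determines the congruence class of a skew-symmetric polynomial matrix \cite{MMMM}, and of a matrix with $P(-x)^T=\pm P(x)$ over an algebraically closed field of characteristic not two \cite{DS}; signs play no role in either setting. Hanselka and Sinn \cite{HS} showed that a positive semidefinite polynomial matrix is congruent to its Smith form if certain denominators are allowed. Borodzik, Conway and Politarczyk \cite{BCP} classified the linking forms that para-Hermitian matrices over $\Lambda$ induce on their cokernels. To our knowledge, no solvability criterion for \eqref{eq:main} with a general middle factor was available.

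We solve \eqref{eq:main} near each point and then prove a local-global principle. This plan, and the reduction of representation to congruence, come from the arithmetic theory of quadratic forms \cite{OMeara}; see \cite{OMeara58} for the local representation problem over local fields. The passage from local to global is analytic. It borrows ideas from the density of polynomial loops \cite{PS} and from the uniformization of bundles on curves \cite{Heinloth}. Related approximation problems for fibrations over real curves are studied in \cite{BW,Wu}. Our proofs do not rely on the results of the works cited in this paragraph.

\begin{remark}
If $R$ and $S$ are para-skew-Hermitian, then $(z-z^{-1})R$ and $(z-z^{-1})S$ are para-Hermitian, have coefficients in the same field, and give an equation \eqref{eq:main} with the same solutions. Our criteria thus apply to this structure as well, and we do not mention it again.
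\end{remark}

In Section \ref{sec:prelim} we introduce the local data. In Section \ref{sec:local} we solve the embedding problem at one point of $S^1$. In Section \ref{sec:congruence} we show that regular matrices that are congruent near every point are congruent over $\Lambda$. Section \ref{sec:main} contains the two main theorems, some consequences (Subsection \ref{sub:consequences}), and examples that mark their limits (Subsection \ref{sub:limits}). In Section \ref{sec:linearization} we recover the local data from the linearizations of \cite{DNQV}. Section \ref{sec:conclusions} lists some open problems.

\section{Preliminaries}\label{sec:prelim}

A square matrix function is \emph{regular} if its determinant does not vanish identically. We write $n_+(H)$ and $n_-(H)$ for the numbers of positive and negative eigenvalues of a constant Hermitian matrix $H$. A function $f$ is called \emph{real} if $f(\overline z)=\overline{f(z)}$.

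For $\la\in\C^\times$, the \emph{orbit} $[\la]$ is $\{\la,1/\overline\la\}$ if $\F=\C$, and $\{\la,1/\overline\la,\overline\la,1/\la\}$ if $\F=\R$. Let $\cO_\la$ and $\cK_\la$ be the rings of germs at the set $[\la]$ of analytic and of meromorphic functions, required to be real if $\F=\R$. These rings depend only on the orbit, and $\sim$ acts on them. There are three cases.
\begin{itemize}
\item[(i)] $|\la|\neq1$. Then $\cO_\la$ is a product of two discrete valuation rings, which $\sim$ exchanges, and $\cK_\la$ is a product of two fields. The germs of $X$ and of $Y:=X^\sim$ at the point $\la$ can be chosen independently, and \eqref{eq:main} is the unstructured equation $YRX=S$ at that point.
\item[(ii)] $|\la|=1$, and either $\F=\C$ or $\la\neq\pm1$. Put $z=\la e^{it}$. Then $\cO_\la$ is the ring of convergent complex power series in $t$, and $\sim$ conjugates the coefficients.
\item[(iii)] $\F=\R$ and $\la=\pm1$. With the same $t$, the ring $\cO_\la$ consists of the convergent power series in $it$ with real coefficients. Equivalently, $\overline{f(t)}=f(-t)$ for real $t$.
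\end{itemize}

If $R$ has normal rank $r$, its local Smith--McMillan form at $\la$ is
$\diag((z-\la)^{d_1},\ldots,(z-\la)^{d_r})\oplus0$, where $d_1\leq\cdots\leq d_r$ are the \emph{invariant orders} of $R$ at $\la$. We set
\[
\rho_R(\la,k):=\#\{j: d_j\leq k\}.
\]
In case (i), the following result settles the local problem.

\begin{theorem}[S\'a \cite{Sa}, Thompson \cite{Thompson}]\label{thm:ST}
Let $R$ and $S$ be square matrices of sizes $n+q$ and $n$ over a principal ideal domain, with invariant factors $r_1\mid r_2\mid\cdots$ and $s_1\mid s_2\mid\cdots$, both lists being continued by zeros. Then $S$ is a submatrix of a matrix equivalent to $R$ if and only if $r_j\mid s_j\mid r_{j+2q}$ for all $j$.
\end{theorem}

After clearing denominators, Theorem \ref{thm:ST} says that, for $|\la|\ne1$, the matrix $S$ embeds in $R$ over $\cO_\la$ if and only if \eqref{eq:off} holds at $\la$. For points of $S^1$ we need two standard facts, whose short proofs we include.

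\begin{lemma}\label{lem:sqrt}
Let $K$ be a point of $S^1$ or the whole circle. Let $S$ and $S'$ be meromorphic and para-Hermitian near $K$, with $S$ regular. Assume that $Z:=S^{-1}S'-I$ is analytic near $K$ and $\|Z\|_2<1$ on $K$. Then the binomial series $W:=(I+Z)^{1/2}$ is analytic and invertible near $K$, it is real if $Z$ is, and $W^\sim SW=S'$.
\end{lemma}

\begin{proof}
We have $Z^\sim S=S'-S=SZ$. Hence $W^\sim S=SW$, and $W^\sim SW=S(I+Z)=S'$.
\end{proof}

Let $J_2:=\left[\begin{smallmatrix}0&i\\-i&0\end{smallmatrix}\right]$, a Hermitian matrix with eigenvalues $\pm1$.

\begin{lemma}\label{lem:localform}
Let $\la\in S^1$. Every para-Hermitian matrix $R$ over $\cK_\la$ is congruent over $\cO_\la$ to a direct sum of a zero matrix and of blocks of the following kinds: $\pm t^d$ in case {\rm(ii)}; $\pm t^d$ with $d$ even and $t^dJ_2$ with $d$ odd in case {\rm(iii)}.
\end{lemma}

\begin{proof}
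If $R\neq0$, write $R=t^dM$ with $M$ analytic and $M(0)\neq0$. The matrix $M(0)$ is Hermitian. In case (iii) it is real for even $d$ and purely imaginary for odd $d$. A constant congruence over $\cO_\la$ gives $M(0)=J\oplus0$, where $J$ is diagonal with entries $\pm1$ or, in case (iii) with $d$ odd, a direct sum of copies of $J_2$. Partition $M$ accordingly. The entries of $M_{11}^{-1}M_{12}$ and $J^{-1}M_{11}$ lie in $\cO_\la$. Block elimination therefore splits off $t^dM_{11}$, which is congruent to $t^dJ$ by Lemma \ref{lem:sqrt}. We conclude by induction on the size.
\end{proof}

We attach the pair $(d,\eps)$ to a block $\eps t^d$, and the two pairs $(d,1)$, $(d,-1)$ to a block $t^dJ_2$. The resulting pairs $(d_j,\eps_j)$ are the \emph{signed orders} of $R$ at $\la$. The $d_j$ are the invariant orders, and the $\eps_j$ form the sign characteristic \cite{BN,MNTX}, with the orders $d_j\leq0$ included. We set
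\[
\nu_R^{\sigma,\tau}(\la,k):=\#\{j: d_j\leq k,\ \eps_j\tau^{d_j}=\sigma\}.
\]
By Ostrowski's theorem \cite[Theorem 4.5.9]{HJ}, a congruence over $\cO_\la$ multiplies the eigenvalues by positive factors that stay away from $0$ and $\infty$ as $t\to0$. Thus, for each $k$ and all sufficiently small real $t$ of sign $\tau$,
\begin{equation}\label{eq:count}
\nu_R^{\sigma,\tau}(\la,k)=\#\{\text{eigenvalues of }\sigma R(\la e^{it})\text{ larger than }|t|^{k+1/2}\}.
\end{equation}
The numbers $\nu_R^{\sigma,1}(\la,k)$ determine the signed orders. These are therefore well defined and, together with the size, they are complete invariants for congruence over $\cO_\la$.

\section{The embedding problem at a point of the unit circle}\label{sec:local}

In this section $\la\in S^1$ is fixed, all matrices are para-Hermitian over $\cK_\la$, and embeddings are over $\cO_\la$. We regard $\nu_R(k):=(\nu_R^{\sigma,\tau}(\la,k))_{\sigma,\tau}$ as a vector in $\Z^4$. We first add one row and one column, using the classical construction of a bordered diagonal matrix with prescribed eigenvalues \cite{FP}. The point is that the eigenvalues interlace on both sides of $\la$, so the border can be chosen meromorphic.

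\begin{lemma}\label{lem:onerow}
Let $S$ and $T$ have sizes $n$ and $n+1$. If $\nu_T(k)-\nu_S(k)\in\{0,1\}^4$ for all $k$, then $S$ embeds in $T$.
\end{lemma}

\begin{proof}
We may take $S$ and $T$ in the form of Lemma \ref{lem:localform} and remove their common direct summands, including zeros. By hypothesis, the multiplicities of a pair $(d,\eps)$ in $S$ and $T$ differ by at most one. The same holds for the nullities, because $\rank T-\rank S\in\{0,1,2\}$. Hence the eigenvalues $\mu_1,\ldots,\mu_n$ of $S$ and $\kappa_1,\ldots,\kappa_{n+1}$ of $T$ are now $2n+1$ distinct functions, each equal to $\pm t^d$ or to $0$.

Fix a small real $t\neq0$. The hypothesis for $\sigma=1$ says that the positive eigenvalues, in decreasing order, belong alternately to $T$ and to $S$, starting with $T$. For $\sigma=-1$ it says the same of the negative eigenvalues in increasing order. If neither list ends with $T$, then $T$ has a zero eigenvalue. If both do, then $S$ has one. Otherwise there is no zero eigenvalue. In each case the $\mu_j$ strictly interlace the $\kappa_j$. It follows that
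\[
w_j:=-\frac{\prod_{l}(\mu_j-\kappa_l)}{\prod_{l\neq j}(\mu_j-\mu_l)}
\]
is positive for all small real $t\ne0$. Thus $w_j=\beta_j^2$, where $\beta_j$ is a meromorphic germ with real coefficients in $t$. With $c:=\sum_l\kappa_l-\sum_l\mu_l$, partial fractions give
\begin{equation}\label{eq:arrow}
\prod_l(x-\kappa_l)=\Big(x-c-\sum_j\frac{w_j}{x-\mu_j}\Big)\prod_l(x-\mu_l).
\end{equation}

We choose a column $b$ over $\cK_\la$ whose component along the unit eigenvector of $S$ for $\mu_j$ has squared modulus $w_j$. In case (ii), take $b=(\beta_j)_j$. In case (iii), the substitution $t\mapsto-t$ permutes the $\mu_j$ and permutes the $\kappa_j$, so $c$ is even and lies in $\cK_\la$. For a $1\times1$ block of $S$, the function $w_j$ is even. Hence $\beta_j$ is even or odd, and we take $\beta_j$ or $i\beta_j$, respectively. For a block $t^dJ_2$, let $v$ be a unit vector with $J_2v=v$, so that $J_2\overline v=-\overline v$. If $\beta(t)^2$ is the weight of the eigenvalue $t^d$, then $\beta(-t)^2$ is the weight of $-t^d$. We take $\beta(t)v+\beta(-t)\overline v$, whose entries lie in $\cK_\la$.

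By \eqref{eq:arrow}, the matrix $\left[\begin{smallmatrix}S&b\\b^\sim&c\end{smallmatrix}\right]$ has the eigenvalues $\kappa_l$. By \eqref{eq:count}, it has the signed orders of $T$, and so it is congruent to $T$.
\end{proof}

For the general case we insert intermediate matrices between $S$ and $R$.

\begin{theorem}\label{thm:local}
Let $R$ and $S$ have sizes $n+q$ and $n$. Then $S$ embeds in $R$ over $\cO_\la$ if and only if $\delta_k:=\nu_R(k)-\nu_S(k)$ belongs to $\{0,\ldots,q\}^4$ for all $k$.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{eq:count} and Cauchy's interlacing theorem.

For sufficiency, let $e_k^\eps\in\{0,1\}^4$ have its two ones in the positions $(\sigma,\tau)$ with $\sigma=\eps\tau^k$. This vector depends only on $\eps$ and on the parity of $k$. We have $e_k^++e_k^-=\mathbf 1$, the vector of all ones, and $e_k^\eps$ and $e_{k+1}^{\eps'}$ have exactly one nonzero position in common. Moreover,
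\[
\delta_k-\delta_{k-1}=a_k^+e_k^++a_k^-e_k^-,
\]
where $a_k^\eps$ is the multiplicity of $(k,\eps)$ in $R$ minus its multiplicity in $S$. We construct decompositions $\delta_k=x_k^1+\cdots+x_k^q$, with all terms zero for $k$ sufficiently negative, such that:
\begin{itemize}
\item[(a)] each $x_k^j$ is one of $0$, $\mathbf 1$, $e_0^\pm$, $e_1^\pm$, and for no $l$ do both $e_l^+$ and $e_l^-$ occur among $x_k^1,\ldots,x_k^q$;
\item[(b)] $x_k^j-x_{k-1}^j=a_k^{j,+}e_k^++a_k^{j,-}e_k^-$, with $a_k^{j,\eps}\in\{0,\sign a_k^\eps\}$.
\end{itemize}
Suppose that $\delta_{k-1}$ has been decomposed. By (a), the terms of the form $e_{k+1}^\pm$ are all equal. Let $f$ be their number, and leave them unchanged. Again by (a), the other $q-f$ terms are totally ordered entrywise. List them in decreasing order. Then $e_k^+$ is a summand of the first $A^+$ of them and $e_k^-$ is a summand of the first $A^-$, for some integers $A^\pm$. Put $B^\pm:=A^\pm+a_k^\pm$. The four entries of $\delta_k$ are $B^+$, $B^-$, $B^++f$ and $B^-+f$, so $0\leq B^\pm\leq q-f$. We redefine these $q-f$ terms with $B^\pm$ in place of $A^\pm$. This gives (a) and (b).

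In case (iii) we have $a_k^+=a_k^-$ for odd $k$. By induction, the vectors $e_1^\pm$ never occur, since $A^+=A^-$ and $B^+=B^-$ at every odd step. Hence $a_k^{j,+}=a_k^{j,-}$ for odd $k$.

For large $k$, the vector $x_k^j$ is independent of $k$. Let $2h_j$ be the sum of its entries, so that $h_j\in\{0,1,2\}$, and renumber the $q$ sequences so that $h_1\leq\cdots\leq h_q$. Let $T_j$ be a matrix of size $n+j$ in which the multiplicity of $(k,\eps)$ is its multiplicity in $S$ plus $a_k^{1,\eps}+\cdots+a_k^{j,\eps}$. Such a matrix exists for the following reasons. By (b), each multiplicity lies between those in $S$ and in $R$. In case (iii), the odd orders come in pairs of opposite signs. Finally, the nullity
\[
n-\rank S+\sum_{l\leq j}(1-h_l)
\]
is a concave function of $j$ that is nonnegative at $j=0$ and at $j=q$.

Now $T_0$ is congruent to $S$, $T_q$ is congruent to $R$, and $\nu_{T_j}(k)-\nu_{T_{j-1}}(k)=x_k^j$. By Lemma \ref{lem:onerow}, each $T_{j-1}$ embeds in $T_j$. Composing these embeddings proves the theorem.
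\end{proof}

\section{Local congruence implies unimodular congruence}\label{sec:congruence}

In this section we prove the local-global principle for regular matrices of the same size. We first glue the local congruences into one congruence $U$ that is analytic near $S^1$. The Laurent series of $U$ is in general infinite. We then multiply $U$ by an analytic matrix that preserves $S$, chosen so that the series of the product is finite.

\begin{lemma}\label{lem:analytic}
Let $R,S\in\Lambda^{m\times m}$ be regular, para-Hermitian, and congruent over $\cO_\la$ for every $\la\in\C^\times$. Then there is a matrix $U$, analytic near $S^1$ and real if $\F=\R$, such that $U^\sim RU=S$ and $\det U$ is a unit of $\Lambda$.
\end{lemma}

\begin{proof}
Put $p:=\det S$. The quotient $p/\det R$ has no zeros or poles in $\C^\times$ and is positive on $S^1$, so it is a constant $c>0$. We proceed in three steps.
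\begin{enumerate}
\item Let $E$ consist of $\pm1$ and the zeros of $p$ on $S^1$. On small disjoint closed arcs around the points of $E$, let $U_0$ be a local congruence. On each of the closed arcs between them, $R$ and $S$ are invertible and have the same constant inertia. Hence there are continuous invertible $P$ and $Q$ on that arc with $P^*RP=Q^*SQ=J$, where $J$ is a constant signature matrix. The equation $U_0^*RU_0=S$ means that $P^{-1}U_0Q$ is $J$-unitary. The group of complex $J$-unitary matrices is path connected, so we can join the values prescribed at the two ends of the arc. This gives a continuous $U_0$ on $S^1$, analytic near $E$, with $U_0^*RU_0=S$. If $\F=\R$, we do this on the upper half circle and extend by $U_0(\overline z)=\overline{U_0(z)}$.

\item By Hermite interpolation, there is $H\in\Lambda^{m\times m}$ such that $(U_0-H)/p$ is continuous on $S^1$. By Fej\'er's theorem, there is $G\in\Lambda^{m\times m}$ for which $\Delta:=G-(U_0-H)/p$ is uniformly as small as we wish. Set $U_1:=H+pG=U_0+p\Delta$. Since $p$ takes real values on $S^1$, we have there
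\[
Z:=S^{-1}U_1^\sim RU_1-I=\adj(S)\,(\Delta^*RU_0+U_0^*R\Delta+p\,\Delta^*R\Delta).
\]
For small $\Delta$, the rational matrix $Z$ thus satisfies $\|Z\|_2\leq1/2$ on $S^1$, and has no poles there. By Lemma \ref{lem:sqrt}, the matrix $U_2:=U_1(I+Z)^{-1/2}$ is analytic near $S^1$ and satisfies $U_2^\sim RU_2=S$.

\item We have $|\det U_2|^2=c$ on $S^1$. Hence $\det U_2=\det U_2(1)\,z^ke^{h}$, where $k$ is the winding number and $h$ is analytic near $S^1$, with $h(1)=0$ and $h^\sim=-h$. If $\F=\R$, then $h$ is real by uniqueness. The matrix $U:=e^{-h/m}U_2$ has the required properties.\qedhere
\end{enumerate}
\end{proof}

Fix $0<\gamma<1$, and consider the Banach algebras of Laurent series with coefficients in $\F$
\[
\cW:=\Big\{\sum_{j\in\Z}a_jz^j:\ \sum_j|a_j|\gamma^{j}<\infty\Big\},\qquad
\cA:=\Big\{\sum_{j\in\Z}a_jz^j:\ \sum_j|a_j|\gamma^{-|j|}<\infty\Big\}.
\]
The elements of $\cW$ are functions on the circle $|z|=\gamma$, and those of $\cA\subset\cW$ are functions on the annulus $\gamma\leq|z|\leq1/\gamma$. The involution $\sim$ acts isometrically on $\cA$. Let $\cM\subset\cW$ be the ring of series with finitely many negative powers. We write $\cW=\cW_-\oplus\cW_+$, where $\cW_-$ contains the powers $j<0$ and $\cW_+$ the powers $j\geq0$. The following inclusions are essential, and the first is isometric:
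\begin{equation}\label{eq:inclusions}
\cW_-\subset\cA,\qquad(\cW_-)^\sim\subset\cW_+\subset\cM.
\end{equation}

\begin{lemma}\label{lem:splitting}
Let $S\in\Lambda^{m\times m}$ be para-Hermitian, and assume that $p:=\det S$ has no zeros on $|z|=\gamma$. Consider the groups
\[
\cG:=\{G\in\SL_m(\cM):\ G-I\in p\,\cM^{m\times m}\},\qquad
\cU:=\{\Theta\in\SL_m(\cA):\ \Theta^\sim S\Theta=S\}.
\]
Then every $M\in\SL_m(\cW)$ can be written as $M=G\Theta$, with $G\in\cG$ and $\Theta\in\cU$.
\end{lemma}

\begin{proof}
We may assume $m\geq2$. Note that $p$ is invertible in $\cW$.
\begin{enumerate}
\item \emph{$\cG$ is dense in $\SL_m(\cW)$.} Call $I+fE_{jl}$, with $j\neq l$, an elementary matrix. Since $\Lambda$ is dense in $\cW$, any $M\in\SL_m(\cW)$ is a product $M_1M_2$, where $M_1\in\Lambda^{m\times m}$ and $M_2$ is so close to $I$ that it has an $LDU$ factorization over $\cW$. Since $\Lambda$ is Euclidean, $M_1$ is a product of elementary matrices and a diagonal matrix, and the latter is invertible over $\cW$. Moving the diagonal factors to the right, we write $M$ as a product of elementary matrices and one diagonal matrix of determinant one. That matrix is a product of elementary matrices too, by the identity
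\[
\begin{bmatrix}u&0\\0&u^{-1}\end{bmatrix}=
\begin{bmatrix}1&u\\0&1\end{bmatrix}
\begin{bmatrix}1&0\\-u^{-1}&1\end{bmatrix}
\begin{bmatrix}1&u-1\\0&1\end{bmatrix}
\begin{bmatrix}1&0\\1&1\end{bmatrix}
\begin{bmatrix}1&-1\\0&1\end{bmatrix}.
\]
Finally, $I+fE_{jl}$ is a limit of matrices $I+pgE_{jl}\in\cG$, where $g\in\Lambda$ tends to $f/p$.

\item \emph{A linear decomposition.} Let $\mathfrak s$ be the real Banach space of traceless matrices in $\cW^{m\times m}$. For $F\in\mathfrak s$, write $p^{-2}F=Y_-+Y_+$, with $Y_\pm$ traceless over $\cW_\pm$, and set
\[
A:=p^2Y_--p\,\adj(S)\,Y_-^\sim S,\qquad B:=pY_++\adj(S)\,Y_-^\sim S.
\]
Then $F=A+pB$. The matrices $A$ and $B$ are traceless and are bounded real-linear functions of $F$. By \eqref{eq:inclusions}, $A$ has entries in $\cA$ and $B$ has entries in $\cM$. Since $SA=p^2(SY_--Y_-^\sim S)$ and $p^\sim=p$, we have $A^\sim S+SA=0$. Therefore $\exp A\in\cU$.

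\item \emph{$\cG\,\cU$ contains a neighbourhood of $I$ in $\SL_m(\cW)$.} The constant traceless matrices have a basis $N_1,\ldots,N_s$ with $N_l^2=0$. For instance, take the $E_{jl}$ with $j\ne l$, together with the matrices $E_{jj}-E_{jm}+E_{mj}-E_{mm}$ with $j<m$. Write $B=\sum_lb_lN_l$, with $b_l\in\cM$, and define
\[
\Phi(F):=(I+pb_1N_1)\cdots(I+pb_sN_s)\exp A\ \in\ \cG\,\cU.
\]
Near $0$, the map $F\mapsto\log\Phi(F)$ is smooth from $\mathfrak s$ to $\mathfrak s$. It vanishes at $0$, and its derivative there is the identity. By the inverse function theorem, its image contains a neighbourhood of $0$. Exponentiating proves the claim.
\end{enumerate}
Given $M$, step 1 provides $G_0\in\cG$ such that $G_0^{-1}M$ lies in the neighbourhood of step 3. Hence $M\in\cG\,\cU$.
\end{proof}

\begin{theorem}\label{thm:congruence}
Let $R,S\in\F(z)^{m\times m}$ be regular and para-Hermitian. If they are congruent over $\cO_\la$ for every $\la\in\C^\times$, then they are congruent over $\Lambda$.
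\end{theorem}

\begin{proof}
After multiplying both matrices by $f^\sim f$, for a common denominator $f$, we may assume that they have entries in $\Lambda$. Let $U$ be as in Lemma \ref{lem:analytic}. Choose $\gamma<1$ so close to $1$ that $U\in\cA^{m\times m}$ and $p:=\det S$ has no zeros on $|z|=\gamma$.

The matrices $R$ and $S$ have the same invariant orders at every point of $\C^\times$, and hence the same Smith form $D$ over $\Lambda$. Thus $S=Y_0RV_0$, with $Y_0,V_0\in\GL_m(\Lambda)$. Since $D$ commutes with $\diag(u,1,\ldots,1)$ for every unit $u$ of $\Lambda$, we can arrange that $\det V_0=\det U$. Lemma \ref{lem:splitting} gives $V_0^{-1}U=G\Theta$, with $G\in\cG$ and $\Theta\in\cU$. Set
\[
V:=U\Theta^{-1}=V_0G.
\]
The first expression shows that $V\in\cA^{m\times m}$, that $V^\sim RV=S$, and that $\det V$ is a unit of $\Lambda$. The second shows that $V$ has finitely many negative powers.

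Write $G^{-1}=I+pN$, with $N\in\cM^{m\times m}$. Computing in $\cW$, we obtain
\[
V^\sim=SV^{-1}R^{-1}=SG^{-1}S^{-1}Y_0=\big(I+SN\adj(S)\big)Y_0\in\cM^{m\times m}.
\]
So $V$ also has finitely many positive powers, and $V\in\GL_m(\Lambda)$.
\end{proof}

\section{Embedding and factorization over the Laurent polynomials}\label{sec:main}

To deal with rectangular solutions, we complete $S$ to a matrix of the size of $R$. We then modify the completion at finitely many points, as dictated by the local solutions, until it is locally congruent to $R$. Two lemmas prepare this argument.

\begin{lemma}\label{lem:field}
Let $T$ and $T'$ be para-Hermitian matrices in $\GL_m(\cK_\la)$. If $\la\in S^1$, assume that they have the same inertia for every sufficiently small real $t\neq0$. Then they are congruent over $\cK_\la$.
\end{lemma}

\begin{proof}
Case (i) is immediate. Otherwise we use Lemma \ref{lem:localform} and scale by powers of $it$, so that all exponents become $0$ or $1$. The block
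\[
tJ_2=\diag(1,it)^\sim\begin{bmatrix}0&1\\1&0\end{bmatrix}\diag(1,it)
\]
is congruent over $\cK_\la$ to $\diag(1,-1)$, and so is $\diag(t,-t)$ in case (ii). Each matrix is therefore congruent to some $I_a\oplus(-I_b)\oplus\eps tI_f$. The inertias for $t>0$ and for $t<0$ determine $a$, $b$ and $\eps f$.
\end{proof}

\begin{lemma}\label{lem:lattice}
Let a matrix $N_\la\in\GL_m(\cK_\la)$ be given for each orbit, with $N_\la=I$ for all but finitely many orbits. Then there is $Y\in\GL_m(\F(z))$ such that $N_\la^{-1}Y\in\GL_m(\cO_\la)$ for every $\la\in\C^\times$.
\end{lemma}

\begin{proof}
Choose $0\neq f\in\Lambda$ with $f\cO_\la^m\subset N_\la\cO_\la^m\subset f^{-1}\cO_\la^m$ for all $\la$. Let $\mathcal L$ be the $\Lambda$-module of rational vectors that lie in $N_\la\cO_\la^m$ for all $\la$. Then $f\Lambda^m\subset\mathcal L\subset f^{-1}\Lambda^m$, so $\mathcal L$ is free of rank $m$. By Hermite interpolation, the natural map
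\[
f^{-1}\Lambda^m/f\Lambda^m\longrightarrow\bigoplus_{[\la]}f^{-1}\cO_\la^m/f\cO_\la^m
\]
is bijective. Hence $\mathcal L$ generates $N_\la\cO_\la^m$ over $\cO_\la$. We take as $Y$ a matrix whose columns are a basis of $\mathcal L$.
\end{proof}

\begin{prop}\label{prop:globalize}
Let $R\in\F(z)^{m\times m}$ and $S=S_1\oplus0_g\in\F(z)^{n\times n}$ be para-Hermitian, with $R$ and $S_1$ regular. Suppose that, for each orbit, \eqref{eq:main} has a solution $X_\la\in\cO_\la^{m\times n}$ that is left invertible over $\cK_\la$. Then \eqref{eq:main} has a solution $X\in\Lambda^{m\times n}$ with $\rank X(\la)\geq\rank X_\la(\la)$ for all $\la\in\C^\times$.
\end{prop}

\begin{proof}
We proceed in three steps.
\begin{enumerate}
\item Let $Z$ consist of the last $g$ columns of $X_\la$. Since $X_\la^\sim R$ is right invertible over $\cK_\la$, there is $W$ with $X_\la^\sim RW=\left[\begin{smallmatrix}0\\I_g\end{smallmatrix}\right]$. Replacing $W$ by $W-\frac12Z(W^\sim RW)$ preserves this equation and gives $W^\sim RW=0$. Thus
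\[
[X_\la\ \ W]^\sim R\,[X_\la\ \ W]=\widehat S:=S_1\oplus\begin{bmatrix}0&I_g\\I_g&0\end{bmatrix}.
\]
As $\widehat S$ is regular, we can append to $[X_\la\ \ W]$ a basis of the kernel of $[X_\la\ \ W]^\sim R$. This gives a congruence over $\cK_\la$ from $R$ to $\widehat S\oplus T_\la$, where $T_\la$ is invertible of size $m-n-g$.

\item Outside a finite subset of $S^1$, the function $a(z):=n_+(R(z))-n_+(\widehat S(z))$ is locally constant. By step 1, it takes values between $0$ and $m-n-g$. For $1\leq j\leq m-n-g$, choose $f_j=f_j^\sim\in\Lambda$ that is positive where $a\geq j$ and negative where $a<j$, with finitely many exceptions. Explicitly, write $z=e^{i\theta}$ and let $\theta_l$ be the required sign changes, which are even in number. For $\F=\C$, take $\pm\prod_l\sin((\theta-\theta_l)/2)$. For $\F=\R$ we have $a(\overline z)=a(z)$, and we take $\pm\prod(\cos\theta-\cos\theta_l)$ over $0<\theta_l<\pi$.

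Let $T$ be the diagonal matrix of the $f_j$. Then $\widehat S\oplus T$ and $R$ have the same inertia at all but finitely many points of $S^1$. By Lemma \ref{lem:field}, $T_\la$ is congruent to $T$ over $\cK_\la$. Hence there are matrices $M_\la\in\GL_m(\cK_\la)$ with
\[
M_\la^\sim RM_\la=\widehat S\oplus T,\qquad M_\la\begin{bmatrix}I_n\\0\end{bmatrix}=X_\la.
\]

\item Let $E\subset\C^\times$ be the finite set of zeros and poles of $R$ and of $\widehat S\oplus T$, which is a union of orbits. By Lemma \ref{lem:lattice}, there is $Y\in\GL_m(\F(z))$ with $M_\la Y\in\GL_m(\cO_\la)$ for $\la\in E$ and $Y\in\GL_m(\cO_\la)$ for $\la\notin E$. Put $R':=Y^\sim(\widehat S\oplus T)Y$. For $\la\in E$ we have $R'=(M_\la Y)^\sim R(M_\la Y)$. For $\la\notin E$, both $R$ and $R'$ are invertible over $\cO_\la$, and they have the same inertia at $\la$ if $\la\in S^1$. So they are congruent over $\cO_\la$ for every $\la$.

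By Theorem \ref{thm:congruence}, $R'=V^\sim RV$ with $V\in\GL_m(\Lambda)$. The rational matrix
\[
X:=VY^{-1}\begin{bmatrix}I_n\\0\end{bmatrix}
\]
solves \eqref{eq:main}. Near $\la\in E$ it equals $V(M_\la Y)^{-1}X_\la$, so it is analytic and $\rank X(\la)=\rank X_\la(\la)$. At all other points of $\C^\times$ it is analytic and has rank $n$. In particular, $X\in\Lambda^{m\times n}$.\qedhere
\end{enumerate}
\end{proof}

We can now prove the main results.

\begin{theorem}\label{thm:embedding}
Let $R\in\F(z)^{m\times m}$ and $S\in\F(z)^{n\times n}$ be para-Hermitian, regular or singular, with $q:=m-n\geq0$. The following statements are equivalent:
\begin{itemize}
\item[\rm(a)] $S$ is the leading principal submatrix of $U^\sim RU$ for some $U\in\GL_m(\Lambda)$.
\item[\rm(b)] $S$ embeds in $R$ over $\cO_\la$ for every $\la\in\C^\times$.
\item[\rm(c)] The inequalities \eqref{eq:off} and \eqref{eq:on} hold.
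\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b), and (b) is equivalent to (c) by Theorems \ref{thm:ST} and \ref{thm:local}. Assume (b). The kernel of $R$ in $\Lambda^m$ is a direct summand, and likewise for $S$. After congruences over $\Lambda$, we may thus assume that $R=R_1\oplus0_e$ and $S=S_1\oplus0_f$, where $R_1$ and $S_1$ are regular, of sizes $r$ and $s$. Put $g:=\max(f-e,0)$.

Take a local embedding at $\la$, and let $[P\ \ Z]$ be its first $r$ rows, where $P$ has $s$ columns and $Z$ has $f$. Then $[P\ \ Z]^\sim R_1[P\ \ Z]=S$, and $[P\ \ Z]$ has rank at least $n-e$ at each point of $[\la]$. For any $M\in\cO_\la^{f\times s}$ and $N\in\cO_\la^{f\times g}$, the matrix
\[
X_\la:=[P+ZM\ \ \ ZN]
\]
satisfies $X_\la^\sim R_1X_\la=S_1\oplus0_g$. We choose the values of $M$ and $N$ at each point of $[\la]$, respecting conjugation if $\F=\R$. At such a point $Z$ has rank at least $n-e-s=f-e$, so we can make $ZN$ have rank $g$. Extend the columns of $ZN$, by columns of $P$, to a basis of the range of $[P\ \ ZN]$. To each unused column of $P$ add a column of $Z$ outside the range obtained so far, as long as there is one. The resulting rank is
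\[
\min(s+g,\ \rank[P\ \ Z])\geq n-e.
\]
Moreover, $X_\la$ is left invertible over $\cK_\la$. For $g=0$ this holds because $S_1$ is regular, and for $g>0$ because $s+g=n-e$.

Proposition \ref{prop:globalize} gives $X'\in\Lambda^{r\times(s+g)}$ with $X'^\sim R_1X'=S_1\oplus0_g$ and with rank at least $n-e$ on all of $\C^\times$. Pad it with zero columns to obtain $X_1\in\Lambda^{r\times n}$, so that $X_1^\sim R_1X_1=S$. The Smith form of $X_1$ has at least $n-e$ entries equal to one. Hence there is $X_2\in\Lambda^{e\times n}$ such that $X:=\left[\begin{smallmatrix}X_1\\X_2\end{smallmatrix}\right]$ is left invertible over $\Lambda$. This $X$ solves \eqref{eq:main}, and any unimodular completion $U$ of $X$ gives (a).
\end{proof}

\begin{theorem}\label{thm:factorization}
Let $R\in\F(z)^{m\times m}$ and $S\in\F(z)^{n\times n}$ be para-Hermitian, of any sizes and ranks. The following statements are equivalent:
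\begin{itemize}
\item[\rm(a)] $S=X^\sim RX$ for some $X\in\Lambda^{m\times n}$.
\item[\rm(b)] For all $k$, $\sigma$ and $\tau$, we have $\rho_S(\la,k)\leq\rho_R(\la,k)$ for $\la\in\C^\times\setminus S^1$, and $\nu_S^{\sigma,\tau}(\la,k)\leq\nu_R^{\sigma,\tau}(\la,k)$ for $\la\in S^1$.
\item[\rm(c)] The inequalities for $\rho$ in {\rm(b)} hold, and there is a bounded function $Y:S^1\to\C^{m\times n}$, not necessarily continuous, with $Y(z)^*R(z)Y(z)=S(z)$ for all but finitely many $z\in S^1$.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (a) holds if and only if $S$ embeds in $R\oplus0_n$. Indeed, a solution $X$ gives the embedding $\left[\begin{smallmatrix}X\\I_n\end{smallmatrix}\right]$, and the first $m$ rows of an embedding give a solution. We apply Theorem \ref{thm:embedding} to $R\oplus0_n$ and $S$. Here $q=m$, so the upper bounds in \eqref{eq:off} and \eqref{eq:on} hold automatically. Thus (a) and (b) are equivalent, and together they imply (c).

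Assume (c), with $\|Y\|_2\leq C$, and let $j:=\nu_S^{\sigma,\tau}(\la,k)$. There is $c>0$ such that, for every small $t$ of sign $\tau$, we have $\sigma x^*Sx\geq c|t|^k\|x\|^2$ on a subspace of dimension $j$. The matrix $Y(\la e^{it})$ is injective on this subspace, and on its image $\sigma y^*Ry\geq cC^{-2}|t|^k\|y\|^2$. By the Courant--Fischer theorem and \eqref{eq:count}, $\nu_R^{\sigma,\tau}(\la,k)\geq j$. This proves (b).
\end{proof}

\begin{remark}
Only finitely many of these inequalities need to be checked. It suffices to take for $\la$ the point $1$ and the zeros and poles of $R$ and $S$ in $\C^\times$, and for $k$ the invariant orders that occur there. At any other point of $S^1$, the inequalities compare inertias, and they coincide with those for large $k$ at the next listed point of the circle. At any other point outside $S^1$, they compare normal ranks, and they follow by summing \eqref{eq:on} over $\sigma$. Note also that a solution can be multiplied by any power of $z$, so $X$ can be taken polynomial in $z$, or in $z^{-1}$.
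\end{remark}

\subsection{Congruence classes, spectral densities and positivity on arcs}\label{sub:consequences}

Let $R=I_a\oplus(-I_b)$ and $S\in\Lambda^{n\times n}$. Then Theorem \ref{thm:factorization}(b) reduces to $n_+(S(z))\leq a$ and $n_-(S(z))\leq b$ on $S^1$. This is the known existence criterion for spectral and $J$-spectral factors \cite{DH,Youla}. We now turn to nonconstant $R$. The case $q=0$ of Theorem \ref{thm:embedding} is a law of inertia.

\begin{corollary}\label{cor:classification}
Two para-Hermitian matrices in $\F(z)^{m\times m}$ are congruent over $\Lambda$ if and only if they have the same invariant orders at every point of $\C^\times\setminus S^1$ and the same signed orders at every point of $S^1$.
\end{corollary}

Since $\rho$ and $\nu$ are additive under direct sums, a common para-Hermitian direct summand can be cancelled in each of the three relations of Definition \ref{def:relations}.

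\begin{corollary}\label{cor:density}
Let $R\in\F(z)^{m\times m}$ be para-Hermitian, of normal rank $r$, and positive semidefinite on $S^1$ away from its poles.
\begin{itemize}
\item[\rm(a)] There is $U\in\GL_m(\Lambda)$ such that $U^\sim RU=\diag(\varphi_1,\ldots,\varphi_r)\oplus0$, where the $\varphi_j\in\F(z)$ are nonnegative on $S^1$ and $\varphi_{j+1}/\varphi_j\in\Lambda$.
\item[\rm(b)] Let $S$ be another such matrix, of any size, with diagonal entries $\psi_1,\ldots,\psi_s$ as in {\rm(a)}. Then $R$ represents $S$ if and only if $s\leq r$ and $\psi_j/\varphi_j\in\Lambda$ for $j=1,\ldots,s$.
\end{itemize}
\end{corollary}

\begin{proof}
The invariant orders $d_j(\la)$ of $R$ are constant on orbits. On $S^1$ they are even and have sign $1$. Put $\varphi_j:=f_j^\sim f_j$, where
\[
f_j:=\prod_{0<|\la|<1}(z-\la)^{d_j(\la)}\prod_{|\la|=1}(z-\la)^{d_j(\la)/2}\in\F(z).
\]
Corollary \ref{cor:classification} gives (a). For positive semidefinite matrices, $\nu^{1,\tau}=\rho$ and $\nu^{-1,\tau}=0$ on $S^1$. Hence (b) follows from Theorem \ref{thm:factorization}.
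\end{proof}

In the language of signal processing, part (a) says that the channels of any process with rational spectral density can be decorrelated exactly, at all lags, by a finite impulse response filter with a finite impulse response inverse. If the filter is required to be para-unitary, even an analytic diagonalization may fail to exist \cite{BN}.

The next consequence concerns positivity on a union of arcs. Matrix certificates of this kind were obtained by Zalar \cite{Zalar}. Theorem \ref{thm:factorization} gives one in which the weighted term has the least possible size.

\begin{corollary}
Let $0\neq g=g^\sim\in\Lambda$ have only simple zeros on $S^1$. Let $S\in\Lambda^{n\times n}$ be para-Hermitian and positive semidefinite at the points of $S^1$ where $g\geq0$, and put $b:=\max_{z\in S^1}n_-(S(z))$. Then
\[
S=X^\sim X+g\,Y^\sim Y\qquad\text{with }X\in\Lambda^{n\times n},\ Y\in\Lambda^{b\times n},
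\]
and there is no such identity in which $Y$ has fewer than $b$ rows.
\end{corollary}

\begin{proof}
Take $R=I_n\oplus gI_b$. All the orders of $S$ in $\C^\times$ are nonnegative, so the block $I_n$ accounts for the inequalities on $\rho$ and for those with $\sigma=1$. Let $\sigma=-1$. On a side of $\la$ where $g>0$, we have $\nu_S^{-1,\tau}=0$. On a side where $g<0$, we have $\nu_S^{-1,\tau}\leq b=\nu_R^{-1,\tau}$ for $k\geq1$, and also for $k=0$ if $g(\la)\neq0$. If $g(\la)=0$, then $S(\la)$ is positive semidefinite and $\nu_S^{-1,\tau}(\la,0)=0$. Thus $R$ represents $S$. The last claim follows from $n_-(S(z))\leq\rank Y(z)$.
\end{proof}

\subsection{The degree of the factor cannot be bounded}\label{sub:limits}

In the Fej\'er--Riesz theorem, the degree of the factor is controlled by that of $S$. This is lost as soon as $R$ is allowed to vary with $z$.

\begin{prop}\label{prop:degree}
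Let $\F=\C$, and let $a,b\in S^1$ be at arc distance $\eta>0$. The equation
\[
|z-a|^2|u(z)|^2+|z-b|^2|v(z)|^2=1,\qquad z\in S^1,
\]
has solutions $u,v\in\Lambda$. In every solution, the difference $N$ between the highest and lowest exponents of $u$ satisfies $N\geq2/\eta-1$.
\end{prop}

\begin{proof}
The smallest invariant order of $\diag(|z-a|^2,|z-b|^2)$ is $0$ at every point of $\C^\times$, so a solution exists by Corollary \ref{cor:density}(b). The trigonometric polynomial $f:=|z-a|^2|u|^2$ has degree $N+1$ and satisfies $0\leq f\leq1$, $f(a)=0$ and $f(b)=1$. Bernstein's inequality for $f-\frac12$ gives $1\leq\eta(N+1)/2$.
\end{proof}

Hence solvability cannot be decided by comparing coefficients up to a degree that depends only on the sizes and degrees of $R$ and $S$. Two more examples show the role of the hypotheses.

\begin{example}
Boundedness cannot be dropped from Theorem \ref{thm:factorization}(c). Let $w:=2-z-z^{-1}$, $R:=\diag(w,-w^2)$ and $S:=-w$. Equation \eqref{eq:main} can be solved at each single point of $S^1$, and $\rho_S\leq\rho_R$ on all of $\C^\times$. However, $\nu_S^{-1,\tau}(1,2)=1$ and $\nu_R^{-1,\tau}(1,2)=0$, so $R$ does not represent $S$.
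\end{example}

\begin{example}
The analogue of Theorem \ref{thm:factorization} for Hermitian matrices on the real line and polynomial solutions is false. The matrices $R=\diag(x^2+1,x^2+4)$ and $S=1$ satisfy the corresponding inequalities at every finite point. Yet $(x^2+1)|u(x)|^2+(x^2+4)|v(x)|^2$ is either zero or unbounded on $\R$ when $u$ and $v$ are polynomials.
\end{example}

\section{Recovering the local data from palindromic linearizations}\label{sec:linearization}

Let $R$ be para-Hermitian, and choose $\alpha\in\C^\times$ such that $\omega:=-\alpha/\overline\alpha$ is neither a zero nor a pole of $R$. By \cite[Section 4]{DNQV}, there is a $*$-palindromic pencil
\[
L(z)=zL_0^*+L_0=\begin{bmatrix}-A(z)&B(z)\\C(z)&D(z)\end{bmatrix},\qquad D+CA^{-1}B=(\alpha+\overline\alpha z)R,
\]
that is strongly minimal. In particular, $A$ is regular and $[-A\ \ B]$ has full row rank at every point of $\C$. The matrices $\widehat L:=L/(\alpha+\overline\alpha z)$ and $\widehat A:=A/(\alpha+\overline\alpha z)$ are para-Hermitian. At points of $\C^\times\setminus S^1$, Rosenbrock's theorem \cite{Rosen} gives the zero orders of $R$ as the partial multiplicities of $L$, and the pole orders as those of $A$. On $S^1$ the signs are inherited too.

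\begin{prop}\label{prop:pencil}
Let $\la\in S^1\setminus\{\omega\}$.
\begin{itemize}
\item[\rm(a)] $R$ and $\widehat L$ have the same signed orders $(d,\eps)$ with $d>0$ at $\la$.
\item[\rm(b)] The signed orders of $R$ at $\la$ with negative first entry are the pairs $(-d,\eps)$, where $(d,\eps)$ runs over the signed orders of $\widehat A$ at $\la$ with $d>0$.
\item[\rm(c)] If $A(\la)$ is invertible, then $n_\pm(R(\la))=n_\pm(\widehat L(\la))-n_\mp(\widehat A(\la))$.
\end{itemize}
\end{prop}

\begin{proof}
Part (c) is the additivity of inertia for Schur complements. For (a) and (b) we may take $\F=\C$, by \eqref{eq:count}. All congruences below are over $\cO_\la$.

By Lemma \ref{lem:localform}, we may assume that $\widehat A=A_0\oplus A_1$, with $A_0(\la)$ invertible and $A_1(\la)=0$. Block elimination splits off $-A_0$ from $\widehat L$ and leaves a system matrix with the same transfer function $R$. By minimality, the block to the right of $-A_1$ has full row rank at $\la$. After a congruence on the last $m$ rows and columns, the system matrix and its transfer function become
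\[
\begin{bmatrix}-A_1&I&0\\I&D_{11}&D_{12}\\0&D_{21}&D_{22}\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}K&D_{12}\\D_{21}&D_{22}\end{bmatrix},\quad K:=A_1^{-1}+D_{11},
\]
with analytic blocks $D_{jl}$. The matrix $K^{-1}=(I+A_1D_{11})^{-1}A_1$ is analytic at $\la$, and so is $Z:=D_{22}-D_{21}K^{-1}D_{12}$. Hence $R$ is congruent to $K\oplus Z$. By Lemma \ref{lem:sqrt}, $K$ is congruent to $A_1^{-1}$, which proves (b). The leading $2\times2$ block submatrix of the system matrix is invertible at $\la$, and its Schur complement is $Z$. So $\widehat L$ is congruent to the direct sum of $Z$ and a matrix invertible at $\la$, which proves (a).
\end{proof}

At every point of $S^1$, including $\omega$, the signs of the orders $d=0$ are then fixed by the inertia of $R$ at nearby points, which is given by (c). Thus the partial multiplicities, signs and inertias of the pencils $L$ and $A$, and of the corresponding pencils for $S$, decide all three relations in Definition \ref{def:relations}. In particular, for fixed $\alpha$, the separate $*$-congruence classes of $L$ and $A$ determine $R$ up to congruence over $\Lambda$.

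\section{Conclusions and future work}\label{sec:conclusions}

For arbitrary para-Hermitian rational matrices $R$ and $S$, with real or complex coefficients, we have given necessary and sufficient conditions for $X^\sim RX=S$ to have a Laurent polynomial solution, a left invertible one, or a unimodular one. The conditions involve only the invariant orders in $\C^\times$ and the signs on the unit circle, and strongly minimal $*$-palindromic linearizations retain these data.

Our results concern existence, and we make no claim about computing $X$ in floating point arithmetic. By Proposition \ref{prop:degree}, an upper bound on the degree of $X$ must involve some measure of conditioning, and finding a sharp one is an open problem. A second problem is the embedding question with prescribed structure at $0$ and $\infty$ and prescribed minimal indices, none of which is preserved by congruence over $\Lambda$. A third is the case in which $R$, $S$ and $X$ take real values on the whole circle. There the $J$-unitary groups used in Lemma \ref{lem:analytic} are replaced by disconnected orthogonal groups, and our argument does not apply.

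\end{document}
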